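# The First Survivor: A Short Proof that Robust Learning Needs Few Calls

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner can guard against corrupted features by repeatedly finding a few features whose loss ruins all of its hypotheses, and retraining without them. O'Sullivan, Langford, Caruana and Blum showed that when each hypothesis needs any two of its own features, $O(k^2)$ rounds of training protect against the loss of any $k$ features. Their proof uses an auxiliary graph, a degree bound, vertex covers and matchings. We give a one-paragraph proof that uses none of these. If the features are corrupted at random, each hypothesis produced has probability at least $1/(8k^2)$ of being the first one that still works, and only one can be first. The argument adapts a sampling idea of Tuza.

## 1. Motivation

Consider a weather station that can make a forecast from any two of its thermometers, or from any two of its barometers, or from any two instruments in various other groups. The operator wants to survive the failure of any $k$ instruments. She looks for at most $k$ failures that would disable every forecaster she owns, trains a new forecaster that tolerates them, and repeats. Each new forecaster is built to fix just one pattern of failures, and the number of patterns is enormous. Why should she finish quickly?

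The main theorem of the FeatureBoost paper (O'Sullivan et al., 2000, Theorem 2) says that she finishes in $O(k^2)$ rounds, however many instruments there are. Its proof tracks how the groups overlap. Can we avoid looking at the overlaps at all?

We can, by testing the forecasters against a random failure of almost everything. The plan is:

1. Recall the framework and prove the theorem.
2. Show that the same proof applies to other kinds of hypotheses.
3. Compare it with earlier arguments.

## 2. The Framework and the Proof

We use the model of O'Sullivan et al. (2000). There are $n$ features, a hypothesis class $H$, and a parameter $1\le k\le n$. When a given set of features is corrupted, each hypothesis is either *good* or *bad*, according to whether its error is within a fixed cutoff. Corrupting more features never turns a bad hypothesis into a good one. A set of features *destroys* an initially good hypothesis if corrupting that set makes it bad. A collection $H'$ of initially good hypotheses is *$k$-robust* if no set of at most $k$ features destroys them all.

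The base learner $A$ is given data in which a set $C$ of features is corrupted. It returns a hypothesis that is good under this corruption, or fails if there is none. The algorithm is:

```
1 Start with H' empty.
2 Until H' is k-robust:
    1 Let C be a smallest set of features that destroys
      every member of H'.  (So |C| <= k.)
    2 Call A with C corrupted. If it fails, stop.
      Otherwise add its hypothesis to H'.
```

A failure shows that $H$ has no $k$-robust subset.

**Theorem 1** (O'Sullivan et al., 2000, Theorem 2) *Assume that each initially good $h\in H$ has a feature set $S_h$ such that $h$ is good exactly when two or more members of $S_h$ are uncorrupted. Then the algorithm calls $A$ at most $8k^2+1=O(k^2)$ times.*

**Proof:** Fix a run, and suppose its first $m$ calls corrupt $C_1,\dots,C_m$ and return $h_1,\dots,h_m$. Now spare each feature independently with probability $p=1/(2k)$, and corrupt the rest. With probability at least $1-kp=1/2$, all of $C_t$ is corrupted, which destroys $h_1,\dots,h_{t-1}$. Since $C_t$ does not destroy $h_t$, two features of $S_{h_t}$ lie outside $C_t$. Independently, with probability $p^2$, both are spared, which keeps $h_t$ good. So each $h_t$ is the *first* good hypothesis in the list with probability at least $p^2/2=1/(8k^2)$. Only one can be first, so $m\le 8k^2$. At most one call fails. ∎

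The randomness belongs only to the analysis. The bound holds for every run, whichever hypotheses $A$ returns and however ties are broken. It holds even if step 2.1 picks an arbitrary destroying set of size at most $k$.

The order $k^2$ cannot be improved, as the original paper's worst-case class shows when $n=k+2$. Take one hypothesis for each pair of features, with $S_h$ equal to that pair. Corrupting any $k$ features leaves exactly one hypothesis good. So $A$ never fails, and the algorithm must collect all $\binom{k+2}{2}$ hypotheses.

## 3. Other Cases of Robust Learning

The assumption on $S_h$ entered the proof only once, to estimate the chance that $h_t$ survives. We can leave that chance as a parameter. Let $q_t$ be the probability that $h_t$ is good in the experiment above, given that all of $C_t$ is corrupted.

**Theorem 2** *For any hypothesis class, the successful calls of a run satisfy $\sum_t q_t\le 2$.*

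**Proof:** All of $C_t$ is corrupted with probability at least $1/2$, so $h_t$ is the first good hypothesis with probability at least $q_t/2$. These events are disjoint. ∎

For example, suppose that whenever a hypothesis is good, some set of at most $r$ of the uncorrupted features would suffice to keep it good. Then $q_t\ge p^r$, and there are at most $2(2k)^r+1$ calls. This covers hypotheses that need any $r$ members of $S_h$.

When any one member of $S_h$ suffices, which is the original paper's other theorem, no sampling is needed. As observed there, $C$ is then the union of the sets $S_h$ found so far. It can be updated in linear time, and it grows after every successful call. So there are at most $k$ calls after the initial call on uncorrupted data.

## 4. Discussion

The original proof joins two features by an edge when they are uncorrupted members of a newly returned $S_h$. It then uses four claims:

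1. Every destroying set is a vertex cover.
2. Every round adds a new edge.
3. Degrees never exceed $k+1$.
4. The minimum size of a vertex cover is at most the maximum size of a matching.

The last two need repair. A triangle violates the fourth, and the reverse inequality is the one required. For the third, take $k=3$ and the following run.

| Call | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $C_t$ | $\emptyset$ | $a$ | $a,b$ | $a,y,z$ | $a,b,z$ | $a,b,c$ |
| $S_{h_t}$ | $a,x$ | $b,y$ | $c,z$ | $b,x$ | $c,x$ | $x,y,z$ |

Feature $x$ now has degree $5$. The run is not over, because $\{x,y,z\}$ destroys all six hypotheses.

The fair comparison is with the shortest repair we know, which is the counting behind Buss's vertex cover kernel (Buss & Goldsmith, 1993). Record just one pair $P_t\subseteq S_{h_t}\setminus C_t$ per round. Check that $C_t$ meets all earlier pairs, and deduce that the pairs are distinct. For each feature $v$, look at the last pair $P_t$ containing it. The set $C_t$ contains all earlier partners of $v$, so $v$ lies in at most $k+1$ pairs. Finally, count the pairs that meet the last corrupted set, to get at most $k(k+1)+1$ calls.

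This repair has a better constant than Theorem 1, but it still builds a graph, proves a degree bound, and then makes a second, global count. The first-survivor proof has one experiment and one estimate. It never compares the features of two hypotheses, and all it uses about the earlier hypotheses is that $C_t$ destroys them. This is also why it carries over unchanged to Theorem 2, where there is no graph to build.

## 5. Related Work

The closest earlier argument is the probabilistic proof of an inequality of Tuza (1987). Let $(X_i,Y_i)$ be pairs of disjoint finite sets such that, whenever $i\ne j$, either $X_i$ meets $Y_j$ or $X_j$ meets $Y_i$. The inequality says that for $0<p<1$,
$$\sum_i p^{|X_i|}(1-p)^{|Y_i|}\le 1 .$$
It holds because a random set can contain $X_i$ and avoid $Y_i$ for at most one $i$. The pairs $(P_t,C_t)$ of Section 4 satisfy these conditions, so Theorem 1 can also be deduced from it. We claim no novelty for this sampling idea. Our contribution is to apply it to robust learning, directly on the hypotheses. There is then no set-pair system to extract and no intersection condition to verify, since the events "$h_t$ is first" are disjoint by definition.

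Similar sampling is familiar in fault-tolerant network design. Dinitz and Krauthgamer (2011) build spanners by letting almost all vertices fail at random. Bodwin and Patel (2019) analyze a greedy spanner algorithm for $f$ faults by keeping a random $1/(2f)$ fraction of the vertices, the same rate that we use.

The skew version of Bollobás's set-pair theorem (Frankl, 1982; Kalai, 1984), applied to $(P_t,C_t)$, gives the exact bound $\binom{k+2}{2}$ on the number of successful calls. It is proved by linear algebra, and Blokhuis (1990) gives a short proof using resultants. Our proofs do not depend on any of these results.

Later work on corrupted features, such as that of Globerson and Roweis (2006) and Dekel and Shamir (2008), trains a single robust classifier. We know of no published proof of Theorem 1 other than the original.

## 6. Future Work

A $k$-robust collection always contains a good hypothesis, but it does not tell us which one. The practical FeatureBoost algorithm takes a weighted vote, and nothing here gives a guarantee for that vote. Our proof does identify a quantity that improves in every round of the idealized algorithm: the probability that some hypothesis survives random corruption. It would be interesting to find a similar quantity for a vote.

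## 7. Summary

Each hypothesis that the algorithm adds withstands a small corruption that destroys all of its predecessors. If two features suffice to keep it good, it is the first survivor of a random corruption with probability at least $1/(8k^2)$. These probabilities sum to at most one, so the algorithm makes $O(k^2)$ calls.
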